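# A Short Proof of the Equivalence of 15 Problems Related to 0/1-Integer Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** Schulz proved that 15 computational problems on a set of 0/1-vectors are oracle-polynomial time equivalent, provided that one feasible solution is known and all integer objective functions are admissible. We give a simpler proof under the same assumptions. Each of the 15 oracles can tell whether a given optimal solution is tied with one that differs from it in a given coordinate. This yes/no information suffices to optimize, and optimization solves all 15 problems. The equivalence of optimization and separation, which the original proof quotes, is proved along the way. Apart from elementary linear algebra and convexity, we rely only on lattice basis reduction.

## 1 Introduction

Many computational questions can be asked about a combinatorial optimization problem. One may want to find an optimal solution, to recognize one, to measure its sensitivity to the costs, or to separate a point from the convex hull of the feasible solutions. Schulz [17] collected 15 such questions and showed that, for linear objectives over 0/1-vectors, an oracle for any one of them answers all the others in polynomial time.

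His proof, which was not intended to be minimal, is a network of 17 lemmata relating particular pairs of problems. It also depends on the theorem of Grötschel, Lovász, and Schrijver [10, Theorem 6.4.9] that optimization and separation are equivalent. For polyhedra of arbitrary dimension, that theorem is proved by combining the ellipsoid method with simultaneous Diophantine approximation.

We replace the network by a single cycle,

$$\text{any of the 15 problems}\ \longrightarrow\ \text{detecting a tie}\ \longrightarrow\ \text{optimization}\ \longrightarrow\ \text{any of the 15 problems},$$

where an oracle for the problem at the tail of an arrow solves the problem at its head. For 13 of the problems, the first arrow is a single oracle call. Consequently, only one algorithm is needed that builds solutions out of partial information. All the geometry is confined to one lemma on linear programming. We prove it with one perceptron loop and basis reduction, so no part of the equivalence is quoted.

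Section 2 fixes the setting. Section 3.1 lists the problems and states the theorem, and Section 3.2 proves the three arrows. The linear programming lemma is proved in Section 3.3, and Section 3.4 attributes the ideas that we use.

## 2 Preliminaries

An instance of a linear combinatorial optimization problem is a set $X\subseteq\{0,1\}^n$ of feasible solutions, accessed through an oracle. Let $P:=\operatorname{conv}X$. We write $cx$ for the inner product, and call $x\in X$ *$c$-optimal* if $cx\le cy$ for all $y\in X$. The two standing assumptions are those of [17].

**Assumption 1.** *Every $c\in\mathbb Z^n$ is an admissible objective function vector.*

**Assumption 2.** *A solution $x^0\in X$ is known.*

Algorithms are deterministic, and time is counted in bit operations. As usual, the length of an oracle's answer is bounded by a polynomial in the length of the query and the dimension. Rational objective function vectors are scaled to integers before they are passed to an oracle. We write $e_i$ for the $i$-th unit vector and $\|\cdot\|$ for the Euclidean norm.

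Given a solution $x\in X$, which will be clear from the context, and $I\subseteq\{1,\dots,n\}$, put

$$\sigma_I:=\sum_{i\in I}(1-2x_i)e_i,\qquad h_I(y):=|\{i\in I: y_i\ne x_i\}|.$$

For $I=\{i\}$ we write $\sigma_i$ and $h_i$; thus $\sigma_i=\pm e_i$. Adding $\sigma_I$ to the costs charges one unit for each disagreement with $x$ on $I$:

$$(c+\lambda\sigma_I)(y-x)=c(y-x)+\lambda h_I(y)\qquad\text{for all } y\in X,\ \lambda\in\mathbb R. \tag{1}$$

## 3 Fifteen Problems and One Question

### 3.1 List of Problems

In the following list, $c\in\mathbb Z^n$, $\beta\in\mathbb Z$, $x\in X$, $i\in\{1,\dots,n\}$, $I\subseteq\{1,\dots,n\}$, and $z\in[0,1]^n$ is rational.

**Augmentation (AUG).** Given $c,x$, return $y\in X$ with $cy<cx$, or report that $x$ is $c$-optimal.

**Component Determination (CD).** Given $c,i$, decide whether some $c$-optimal $y$ has $y_i=1$.

**Component Negation (CN).** Given $c,i$, and a $c$-optimal $x$, return a cheapest $y\in X$ with $y_i\ne x_i$, if there is one.

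**Decision (DEC).** Given $c,\beta$, decide whether $cy\le\beta$ for some $y\in X$.

**Evaluation (EVA).** Given $c$, return $\min_{y\in X}cy$.

**Inverse Optimization (INV).** Given $x$ and a rational vector $c$, return a rational vector $d$ nearest to $c$ for which $x$ is $d$-optimal. Distance is measured in either the 1-norm or the $\infty$-norm.

**Maximum Mean Augmentation (MMA).** Given $c,x$, return $y\in X$ with $cy<cx$ that maximizes $c(x-y)/\|x-y\|_1$, or report that $x$ is $c$-optimal.

**Optimization (OPT).** Given $c$, return a $c$-optimal solution.

**Postoptimality (POST).** Given $c,i$, and a $c$-optimal $x$, return the largest integer $\rho\ge0$ for which $x$ is optimal for both $c+\rho e_i$ and $c-\rho e_i$, or $\infty$ if there is no largest one.

**Primal Separation (PSEP).** Given $x,z$, return $a\in\mathbb Z^n$ with $ay\le ax<az$ for all $y\in X$, or report that there is none.

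**Separation (SEP).** Given $z$, report that $z\in P$, or return $a\in\mathbb Z^n$ with $ay<az$ for all $y\in P$.

**Simultaneous Postoptimality (SPOST).** Given $c,I$, and a $c$-optimal $x$, return the largest integer $\rho\ge0$ for which $x$ is $(c+\delta)$-optimal whenever $\delta$ vanishes outside $I$ and $\|\delta\|_\infty\le\rho$, or $\infty$ if there is no largest one.

**Unit Increment (INC).** Given $c,i$, and a $c$-optimal $x$, return optimal solutions for $c+e_i$ and for $c-e_i$.

**Verification (VER).** Given $c,x$, decide whether $x$ is $c$-optimal.

**Violation (VIOL).** Given $c,\beta$, report that $cy\ge\beta$ on $X$, or return $y\in P$ with $cy<\beta$.

**Theorem 1** (Schulz [17]). *Under Assumptions 1 and 2, each of these 15 problems can be solved in oracle-polynomial time with an oracle for any other one.*

### 3.2 Proof of Theorem 1

The proof passes through one auxiliary problem.

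**Tie Problem (TIE).** Given $c,i$, and a $c$-optimal $x$, decide whether some $c$-optimal $y$ has $y_i\ne x_i$.

We call such a solution $y$ a *rival*. Since $c(y-x)$ is a nonnegative integer for every $y\in X$, the next two statements can be read off from (1).

**Observation 2.** *Let $c,i,x$ be an input of TIE.*

(a) *For any $j$, the $(c+\sigma_j)$-optimal solutions are the $c$-optimal solutions $y$ with $y_j=x_j$.*

(b) *If a rival exists, the $(c-\sigma_i)$-optimal solutions are exactly the rivals. Otherwise, $x$ is $(c-\sigma_i)$-optimal.*

**Lemma 3.** *OPT can be solved in oracle-polynomial time with an oracle for TIE.*

*Proof.* If a rival exists, we can find one as follows. For $j=1,\dots,n$, replace $c$ by $c+\sigma_j$ if the oracle says that a rival exists for $c+\sigma_j,i,x$. By Observation 2(a), $x$ stays optimal, and the set of rivals can only shrink and never becomes empty. If the replacement is made, all remaining rivals agree with $x$ in coordinate $j$. If it is not made, none does. Hence the $n$ answers spell out a rival.

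By Observation 2, we can therefore pass from an optimal solution for $c$ to one for $c\pm e_i$ with at most $n+1$ calls. Passing from $c$ to $2c$ requires no change of solution. Now $x^0$ is optimal for the zero vector, and by binary expansion any $c\in\mathbb Z^n$ is obtained from the zero vector by $O(n\log(\|c\|_\infty+2))$ doublings and unit steps. □

The problems SEP, PSEP, and INV require linear programming. A *separation oracle* for a set $K\subseteq\mathbb R^n$ takes a rational point $z$ and either confirms that $z\in K$ or returns a rational vector $v$ with $vy<vz$ for all $y\in K$. A point is *$R$-small* if it equals $p/q$ for an integer vector $p$ and a positive integer $q$ with $\|(p,q)\|\le R$. The following lemma is proved in Section 3.3, independently of the present section.

**Lemma 4.** *Let $K\subseteq\mathbb R^n$ be given by a separation oracle, let $c\in\mathbb Z^n$, and let $R$ be a positive integer. In time oracle-polynomial in $n$, $\log R$, and the length of $c$, one can either find $z\in K$ with $cz\le cy$ for all $R$-small $y\in K$, or correctly assert that $K$ has no $R$-small point.*

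**Lemma 5.** *TIE can be solved in oracle-polynomial time with an oracle for any of the 15 problems.*

*Proof.* Five of the oracles decide TIE directly, in one call.

- INC: By Observation 2(b), a rival exists if and only if the solution returned for $c-\sigma_i$ is cheaper than $x$ under these costs.
- POST, and SPOST with $I=\{i\}$: By Observation 2, a rival exists if and only if $\rho=0$.
- CN: A rival exists if and only if a solution of cost $cx$ is returned.
- CD: By (1), $(2c-\sigma_i)(y-x)$ is $-1$ for rivals, $0$ for the other $c$-optimal solutions, and positive otherwise. So all $(2c-\sigma_i)$-optimal solutions have the same $i$-th coordinate, which differs from $x_i$ if and only if a rival exists. The oracle reveals this coordinate.

By Observation 2(b), one call to VER also decides TIE. It remains to solve VER, for an arbitrary input $c,x$, with each of the other nine oracles. One call suffices for AUG, EVA, MMA, and OPT, for DEC with $\beta=cx-1$, and for VIOL with $\beta=cx$. The same holds for INV, which returns $c$ if and only if $x$ is $c$-optimal.

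For SEP, let $K:=P$. For PSEP, let $K$ consist of the points $z\in[0,1]^n$ that satisfy $az\le ax$ for every $a\in\mathbb Z^n$ with $ay\le ax$ for all $y\in X$. In both cases we have a separation oracle for $K$, since points outside the cube are cut off by a coordinate inequality. The points of $X$ lie in $K$ and are $(n+1)$-small, so Lemma 4 yields $z\in K$ with $cz\le\min_{y\in X}cy$. If $x$ is not $c$-optimal, then $cz<cx$. If it is, then $cz\ge cx$ by the definition of $K$ (for PSEP, take $a=-c$). □

**Lemma 6.** *Each of the 15 problems can be solved in oracle-polynomial time with an oracle for OPT.*

*Proof.* One call solves AUG, DEC, EVA, VER, and VIOL, and two calls solve INC. For CD, minimize $2c-e_i$ and inspect coordinate $i$. For CN, minimize $c-(\|c\|_1+1)\sigma_i$. By (1), the result is a cheapest solution with $y_i\ne x_i$, if there is one.

*MMA, POST, and SPOST.* These three problems amount to minimizing

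$$r(y):=c(y-x)/h_I(y)\qquad\text{over } y\in X \text{ with } h_I(y)>0.$$

For MMA, take $I=\{1,\dots,n\}$. A minimizer is the answer if its ratio is negative, and $x$ is optimal otherwise. For SPOST, the least value of $\delta(y-x)$ over the permitted perturbations is $-\rho h_I(y)$. The answer is thus $\lfloor\min r\rfloor$, or $\infty$ if the domain of $r$ is empty. POST is the case $I=\{i\}$.

In all three problems, $h_I(y)=0$ implies $c(y-x)\ge0$. By (1), for an integer $j$, one call with $n^2c-j\sigma_I$ therefore finds a $y$ with $r(y)<j/n^2$ if there is one. As $|r|\le\|c\|_1$, binary search either shows that the domain is empty or finds the least such $j$, together with a corresponding $y$. Then $r(y)$ and $\min r$ both lie in $[(j-1)/n^2,\,j/n^2)$. They are fractions with denominators at most $n$, so they are equal.

*SEP, PSEP, and INV.* Consider the linear programs

$$\begin{aligned}
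&\text{find } a &&\text{with } a(z-y)\ge1 \text{ for all } y\in X;\\
&\text{find } a &&\text{with } a(z-x)\ge1 \text{ and } a(x-y)\ge0 \text{ for all } y\in X;\\
&\text{minimize } \lambda &&\text{with } d(y-x)\ge0 \text{ for all } y\in X \text{ and } g(d-c)\le\lambda \text{ for all } g\in G.
\end{aligned}$$

Here $G=\{-1,1\}^n$ for the 1-norm, and $G=\{\pm e_1,\dots,\pm e_n\}$ for the $\infty$-norm. The first program is feasible if and only if $z\notin P$, and the second if and only if PSEP has a solution. In both, an integer multiple of a feasible point is the required vector. The third program is INV. It has an optimum because $d=0$ is admissible and the constraints force $\lambda\ge0$.

One call to OPT finds a violated constraint among those indexed by $X$, if there is one, and the other constraints are checked by inspection. So we have separation oracles. After clearing denominators, all data are integers bounded in absolute value by a known $H\ge1$ of polynomial length. By Cramer's rule, a linear program in $k$ variables with such data that has an optimal solution has an $R$-small one, where $R=(k+1)(kH)^k$. Hence Lemma 4 solves all three programs, the first two with objective $0$. □

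Composing Lemmata 5, 3, and 6 proves Theorem 1.

### 3.3 Proof of Lemma 4

For a symmetric positive definite matrix $M$, let $\|\xi\|_M:=\sqrt{\xi^TM\xi}$. We first construct a norm with a very large determinant in which all vectors consistent with the oracle's answers remain short.

**Lemma 7.** *Let $A$ be a symmetric positive definite $k\times k$ integer matrix and $L$ a positive integer. Suppose that an oracle answers each $z\in\mathbb Z^k$ with a nonzero rational vector $w$ such that $wz\le0$. In time oracle-polynomial in $L$ and the length of $A$, one can compute a symmetric positive definite rational matrix $M$ such that*

(a) *$\det M\ge2^L$, and $\|\xi\|_A\le\|\xi\|_M$ for all $\xi$;*

(b) *$\|\xi\|_M^2\le2\|\xi\|_A^2$ for every $\xi$ with $w\xi\ge0$ for all answers $w$ received.*

*Proof.* Let $\epsilon:=1/(32L)$, $T:=128L^2$, and $N:=(2/\epsilon)\,8^L\operatorname{tr}A$. Run the following algorithm, in which rounding is componentwise.

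1: $M:=A$; $s:=0$;
2: **repeat** $T$ times
3: $\quad$ query $z:=\lfloor NM^{-1}s\rfloor$, and let $w$ be the answer;
4: $\quad$ $u:=2^jw$, with $j\in\mathbb Z$ chosen so that $\epsilon/4<u^TM^{-1}u\le\epsilon$;
5: $\quad$ $M:=M+uu^T$; $s:=s+u$
6: **return** $M$.

An iteration does not decrease any $\|\xi\|_M$, and it multiplies $\det M$ by $1+u^TM^{-1}u>1+1/(128L)$. So the determinant at least doubles every $128L$ iterations. Since $\det A\ge1$, this gives (a).

By the Cauchy–Schwarz inequality, each $u$ satisfies

$$(u\xi)^2\le\epsilon\|\xi\|_M^2\qquad\text{for all }\xi, \tag{2}$$

for the current $M$ and hence for all later ones. Over the whole run, $\|\xi\|_M^2$ therefore grows by a factor of at most $(1+\epsilon)^T\le e^{4L}\le64^L$. Taking $\xi=e_i$ in (2) gives $|u_i|\le8^LA_{ii}$, and so $\|u\|_1\le\epsilon N/2$. As $uz\le0$ and $\|NM^{-1}s-z\|_\infty\le1$, it follows that $u^TM^{-1}s\le\epsilon/2$ in line 4. Consequently,

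$$(s+u)^T(M+uu^T)^{-1}(s+u)\le(s+u)^TM^{-1}(s+u)\le s^TM^{-1}s+2\epsilon,$$

and at all times

$$s^TM^{-1}s\le2\epsilon T=8L. \tag{3}$$

Now let $M$ and $s$ have their final values, and let $\xi$ be as in (b). Then $0\le u\xi\le\sqrt\epsilon\,\|\xi\|_M$ for all $T$ vectors $u$. Their sum is $s$, and $s\xi\le\sqrt{8L}\,\|\xi\|_M$ by (3) and Cauchy–Schwarz. Hence

$$\|\xi\|_M^2-\|\xi\|_A^2=\sum_u(u\xi)^2\le\sqrt\epsilon\,\|\xi\|_M\,(s\xi)\le\sqrt{8\epsilon L}\,\|\xi\|_M^2=\tfrac12\|\xi\|_M^2,$$

which is (b).

It remains to bound the encoding lengths. By (3), we always have $\|M^{-1}s\|_A^2\le\|M^{-1}s\|_M^2\le8L$. So the integer queries $z$ have polynomial length, with a bound that does not depend on earlier answers. The same then holds for the answers $w$. It also holds for the factors $2^j$, because $w^TM^{-1}w$ is within a factor $64^L$ of $w^TA^{-1}w$. Thus $M$ and $s$ are sums of at most $T+1$ terms of polynomial length. □

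Basis reduction turns such a norm into a drop in dimension. We use the theorem of Lenstra, Lenstra, and Lovász [13] in the form given in [16, Theorem 6.4].

**Fact 8.** *Given a symmetric positive definite rational $k\times k$ matrix $M$, one can compute in polynomial time a basis $b_1,\dots,b_k$ of the lattice $\mathbb Z^k$ with $\prod_j\|b_j\|_M^2\le2^{k(k-1)/2}\det M$.*

*Proof of Lemma 4.* Put $m:=n+1$. We answer a query $(p,q)\in\mathbb Z^n\times\mathbb Z$ with a vector $w\in\mathbb Q^m$ as follows. If $q\le0$, let $w:=e_m$. Otherwise, submit $z:=p/q$ to the separation oracle. If $z\in K$, *record* $z$ and let $v:=c$; if not, let $v$ be the vector returned. Then put $w:=(-v,vz)$. In every case, $w(p,q)\le0$.

Call a vector in $\mathbb Z^m$ *alive* if it has norm at most $R$, a positive last coordinate, and a positive inner product with every answer so far. An $R$-small point $p'/q'\in K$ that is cheaper than all recorded points gives a vector $(p',q')$ that is alive. It therefore suffices to make queries until nothing is alive. We then return the cheapest recorded point or, if none was recorded, assert that $K$ has no $R$-small point.

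Let $S:=2^{m^2}R^2$, and let $L$ be the least integer with $2^L>S^m$. We maintain an integer $m\times k$ matrix $B$, with linearly independent columns of squared norm at most $S$, such that every vector that is alive lies in $B\mathbb Z^k$. Initially, $B$ is the identity matrix. If $k=0$, nothing is alive. Otherwise we decrease $k$ as follows.

Apply Lemma 7 to $A:=B^TB$, answering $z\in\mathbb Z^k$ with $B^Tw$, where $w$ is the answer to $Bz$. If $B^Tw=0$ ever occurs, nothing is alive, and we stop. Otherwise we obtain $M$, and every $B\xi$ that is still alive satisfies $\|\xi\|_M^2\le2\|B\xi\|^2\le2R^2$.

Compute the basis $b_1,\dots,b_k$ of Fact 8, and call $b_j$ *long* if $\|b_j\|_M^2>S$. By Hadamard's inequality, $\prod_j\|b_j\|_M^2\ge\det M>S^k$, so some $b_j$ is long. Suppose that $B\xi$ is alive and $\xi=\sum_jr_jb_j$ with $r_j\in\mathbb Z$. Hadamard's inequality, with $\xi$ in place of $b_j$, gives

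$$r_j^2\det M\le\|\xi\|_M^2\prod_{l\ne j}\|b_l\|_M^2\le\frac{2R^2\,2^{k(k-1)/2}\det M}{\|b_j\|_M^2}\le\frac{S\det M}{\|b_j\|_M^2}.$$

Hence $r_j=0$ whenever $b_j$ is long. As the new columns of $B$ we take the vectors $Bb_j$ for which $b_j$ is not long. They satisfy $\|Bb_j\|^2=\|b_j\|_A^2\le\|b_j\|_M^2\le S$, so the invariant is preserved.

There are at most $m$ rounds. Each starts from a matrix with entries at most $\sqrt S$ in absolute value, so the total time is oracle-polynomial. □

### 3.4 Notes and References

Theorem 1 and the list of problems are from Schulz [17], who gives their history. He also states a strongly polynomial version as a separate corollary, which we do not treat here. Our contribution is the proof: the use of TIE as a question that every oracle answers, the common treatment of the ratio problems and of the polyhedral problems, and the short derivation of Lemma 4. The individual techniques have the following sources.

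Bit scaling was used to reduce optimization to augmentation by Grötschel and Lovász [9] and by Schulz, Weismantel, and Ziegler [18]. Its form with unit steps is due to Orlin, Punnen, and Schulz [14]; see [17, Lemma 13]. Fixing coordinates by changing their costs is classical. The version closest to Lemma 3 is the one that Ramaswamy and Chakravarti [15] used with a postoptimality oracle; see [17, Lemma 18].

The binary search in Lemma 6 follows the treatment of MMA in [18]. Chakravarti and Wagelmans [4] reduced SPOST to optimization by a parametric method. The linear programming approach to INV is that of Ahuja and Orlin [1]. That primal separation suffices for optimization was shown by Eisenbrand, Rinaldi, and Ventura [8], and the set $K$ used for PSEP in Lemma 5 is the cone of [17, Lemma 17] intersected with the cube.

Lemma 4 is a form of the theorem of Grötschel, Lovász, and Schrijver [10]. A reader who takes their theorem for granted, as [17] does, can use it in Lemmata 5 and 6 and omit Section 3.3. The plan of alternating cutting planes with a lattice-based drop in dimension is theirs, and Jiang [12] gave a more direct reduction to lattice problems. Discarding the long vectors of a reduced basis is familiar from van Hoeij's factoring algorithm [11]. Dadush, Végh, and Zambelli [6] avoid lattices when the oracle returns rows of a fixed linear system, a guarantee that SEP and PSEP do not provide.

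The loop in Lemma 7 is the second-order perceptron of Cesa-Bianchi, Conconi, and Gentile [3], with each answer normalized in the current metric and each query rounded. Perceptron-type methods with rescaling are known to solve linear programs in polynomial time [5, 7], and a related self-normalized rank-one update is used by Cai et al. [2] for online inverse optimization. Lemma 7 needs neither separate rescaling phases nor volume estimates.
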